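# Sharp Limits on Inferring Arrival Order in Preferential Attachment Graphs of Growing Degree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A snapshot of a growing network retains part of the order in which its nodes arrived. For preferential attachment graphs with $n$ nodes and a fixed number $m\ge3$ of edges per node, it is known that exact recovery fails and that every estimator misorders $\Theta(n^2)$ pairs. We determine how these limits depend on $m$, in the version of the model where degrees are updated after each edge and parallel edges are observed. The least expected number of misordered pairs has order $n^2/m$ for $1\le m\le n$. When $m\to\infty$ and $m=o(n)$, it equals $(\kappa+o(1))n^2/m$, where $\kappa\in[3/8,1/2]$ is a universal constant given by a variational formula. In the same regime, the posterior entropies of all pairwise comparisons sum to $(1+o(1))n^2/m$. Exact recovery has a sharp threshold at $m=2n(\log n-\log\log n)$, and we find the limiting success probability throughout the critical window.

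## Introduction

Networks of citations, contacts and protein interactions grow one node at a time, but are often observed only once. Network archaeology asks how much of the lost history can be read from that observation. An answer in the form of a fundamental limit also tells us how far a given algorithm is from the best possible.

Sreedharan, Magner, Grama and Szpankowski [1] posed this question for the arrival order of a preferential attachment graph. Their infeasibility theorem (Theorem 3.3 of their supplement) says that, for fixed $m\ge3$, exact recovery fails with high probability and the minimax Kendall risk is $\Theta(n^2)$. The hidden constants depend on $m$ in an unspecified way. Their simulations show accuracy improving quickly with $m$, which the theorem does not explain.

**Our contributions.** We sharpen both parts of that theorem. We find the order of the Kendall risk uniformly over $m\le n$, its leading constant whenever $1\ll m\ll n$, and the threshold at which exact recovery becomes possible. The main step is a sum rule for belief propagation with log-concave messages. It evaluates the total pairwise entropy without solving the message equations.

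**Prior works.** Algorithms for reconstructing network histories appear in [2, 3]. The use of peeling and linear extensions comes from [1, 4]. For trees, Briend et al. [5] and Bäumler et al. [6] bound arrival time errors, obtaining optimal orders for several risks. Mao, Weed and Rigollet [7] give minimax rates for the related problem of sorting from random noisy comparisons, and Alon et al. [8] count linear extensions of random graph orders. We know of no earlier determination of the leading constant in our problem.

Recursion (1) below is the belief propagation rule of Cantwell and Moore [9], who proposed it for partial orders and network histories and tested it numerically. The urn representation is that of Berger et al. [10]. Adding weak side information and removing it by the chain rule follows an idea of Montanari [11]. Comparisons of free and fully revealed boundaries are familiar from broadcasting on trees; see Yu and Polyanskiy [12].

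## Results

Vertex 1 starts with $m$ loops. Each vertex $t=2,\dots,n$ sends $m$ edges, one at a time, to earlier vertices chosen proportionally to their current degrees. This is the version for which [1, Lemma 3.1] is proved. We observe the undirected multigraph $H$ after a uniformly random renaming of its vertices. Let $T_v$ be the arrival time of the vertex named $v$, and put $p_{uv}=\Pr[T_u<T_v\mid H]$. We use three measures of difficulty.

*Kendall risk:* $R_*$ is the least expected number of pairs misordered by an estimator that outputs a total order.

*Exact recovery:* $P_*$ is the largest probability of returning the true order.

*Pairwise entropy:* $\mathcal E=\mathbb E\sum_{\{u,v\}}h(p_{uv})$, where $h$ is binary entropy in nats.

An estimator can shuffle the names itself, so $R_*$ and $1-P_*$ are the minimax risks of [1].

**The constant.** In a *Poisson tree* of rate $\rho$ on an interval $W$, the children of each vertex have positions given by an independent rate-$\rho$ Poisson process on $W$. Cut the tree at depth $k\ge1$. Give each depth-$k$ vertex the point mass at its position $x_v$. Give every other vertex the probability density

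$$\nu_v(z)\ \propto\ w_v(z)\prod_{u:\,x_u>x_v}\nu_u((z,\infty))\prod_{u:\,x_u<x_v}\nu_u((-\infty,z)),\tag{1}$$

where $u$ runs over the children of $v$. Let $M_{k,L}$ be the law of the root density when $\rho=1$, $W=[0,L]$, $w_v=\mathbf 1_W$, and the root position is uniform on $W$.

For densities $\nu,\nu'$, let $\chi(\nu,\nu')=\Pr[X>X']$ with $X\sim\nu$ and $X'\sim\nu'$ independent. For a law $M$ on densities, let

$$J(M)=\inf\ \mathbb E\big[\chi(\nu,\nu')\mathbf 1\{U<U'\}\big].$$

The infimum is over couplings of $\nu\sim M$ with $U$ uniform on $[0,1]$, and $(\nu',U')$ is an independent copy of $(\nu,U)$. Define

$$K_{k,L}=L\,J(M_{k,L}),\qquad \Phi_{k,L}=\tfrac L2\,\mathbb E\,h(\chi(\nu,\nu')),\qquad \kappa=\sup_{k,L}K_{k,L},$$

with $\nu,\nu'$ independent of law $M_{k,L}$.

**Theorem 1.**

**(a)** *There are absolute constants $c,C>0$ such that $cn^2/m\le R_*\le Cn^2/m$ for all $n\ge8$ and $1\le m\le n$.*

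**(b)** *If $m\to\infty$ and $m=o(n)$, then*

$$R_*=(\kappa+o(1))\frac{n^2}{m},\qquad \mathcal E=(1+o(1))\frac{n^2}{m}.$$

*Moreover, $3/8\le\kappa\le1/2$ and $\sup_{k,L}\Phi_{k,L}=1$. For all $k$ and $L$,*

$$0\le\kappa-K_{k,L}\le2\sqrt{1-\Phi_{k,L}}.$$

**(c)** *If $\frac m{2n}-\log n+\log\log n\to\gamma\in[-\infty,\infty]$, then $P_*\to\exp(-e^{-\gamma}/2)$.*

Parts (a) and (c) contain the theorem of [1]. In the terminology of that paper, (b) says that the optimal precision at density one is $1-(2\kappa+o(1))/m$.

**Estimators.** Any order consistent with the edge directions achieves the rate in (a). The constant in (b) can be approached in expected polynomial time by combining known algorithms. Estimate the $p_{uv}$ from $n^4$ uniformly sampled linear extensions [13]. Then apply the approximation scheme of [14] for weighted feedback arc set, which covers weights satisfying $p_{uv}+p_{vu}=1$. For each fixed $\varepsilon>0$, the resulting risk is at most $(1+\varepsilon)R_*+O(1)$.

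## Discussion

The fraction of misordered pairs can be made to vanish as soon as $m\to\infty$. Exact recovery needs far more edges, so many that each node makes more than $n$ choices. We have no closed form for $\kappa$, although (b) gives an error bound for each approximation $K_{k,L}$. For bounded $m$, and for $m$ proportional to $n$ with $m\le n$, we determine the risk only up to constant factors. We do not treat the variant in which degrees are frozen during a node's $m$ choices.

## Methods

On the time scale $x_t=\frac m2\log t$, the neighbors of a typical vertex look like a rate-one Poisson process. Revealing the boundary of each local neighborhood gives a lower bound on $\mathcal E$. Running belief propagation with weak Gaussian side information, and then removing that information, gives an upper bound. The sum rule shows that the two bounds agree. Hence the revealed boundary barely changes the pairwise posteriors, and this identifies $R_*$. Complete proofs are in the Supplementary Material.

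---

# Supplementary Material

## 1 Model and Definitions

Put $B=n/m$. The letters $C,c$ denote positive constants, with subscripts showing any dependence on parameters. We write $u,v$ for vertex names, and $i,j,l$ for vertices identified with their arrival times. An order is a bijection $\sigma$ from the vertices to $[n]$. It is *compatible* with a set of edges if it puts the older endpoint of each first.

### 1.1 The posterior and the urn

Let $a_i$ be the number of edges from later vertices to $i$, and let $y^{(a)}$ denote a rising factorial. A given sequence of choices has probability

$$\frac{(2m)^{(a_1)}\prod_{i\ge2}m^{(a_i)}}{\prod_{i=2}^n(2(i-1)m)^{(m)}}.\tag{2}$$

The edge directions are determined by $H$: a loopless vertex of degree $m$ has no incoming edge, so we may delete it and repeat. By (2), **given $H$, the true order is uniform among the compatible orders** [1]. Also by (2), learning the sequence in which each vertex chose its targets does not change this posterior.

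**Lemma 1.1** (Urn representation [10]). *Let $\psi_1=1$, and let $\psi_i\sim\mathrm{Beta}(m,(2i-1)m)$ be independent for $i\ge2$. The graph can be generated so that, given $\psi$, all edges are independent and each edge of $j$ ends at $i<j$ with probability*

$$Q_{ji}=\psi_i\prod_{i<l<j}(1-\psi_l).$$

*Furthermore,*

$$\mathbb EQ_{ji}^2\le\frac3{ij},\qquad \mathbb E|2iQ_{ji}-1|\le m^{-1/2}+\frac{j-i}{2i}\quad(i\ge2).\tag{3}$$

*Proof.* If $b_i$ edges pass over $i$, the urn gives a choice sequence probability

$$\prod_{i\ge2}\frac{m^{(a_i)}((2i-1)m)^{(b_i)}}{(2im)^{(a_i+b_i)}}.$$

This telescopes to (2), because $a_{i-1}+b_{i-1}=b_i+m$. The bounds follow from $\mathbb E\psi_i=1/(2i)$, $\operatorname{Var}(2i\psi_i)\le1/m$, $\mathbb E\psi_i^2\le1/(2i^2)$ and $\mathbb E(1-\psi_i)^2\le\frac{2i-1}{2i+1}$, all for $i\ge2$. □

### 1.2 Local limits

Set $Q_{ji}=0$ for $i\ge j$. Give time $t$ the position $x_t=\frac m2\log t$.

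**Lemma 1.2.** *Let $m\to\infty$ and $m=o(n)$. Fix $k$, $\delta>0$ and $\rho\in(0,1]$, and keep the first $\lceil\rho m\rceil$ edges of each vertex.*

*(i) Let $W\subset[x_{\delta n},x_n]$ be an interval of fixed length. Take two distinct vertices whose positions relative to $W$ converge. In the graph induced on $W$, their depth-$k$ neighborhoods are disjoint trees with high probability. With positions, they converge in law to independent rate-$\rho$ Poisson trees on $W$.*

*(ii) Fix $\mu>0$ and give vertex $l$ the label $Y_l=\max(x_l,x_{\delta n/2})+N(0,1/\mu)$, with independent noises. Delete edges whose endpoint labels differ by more than $k$. Suppose $\delta n\le i<j\le(1-\delta)n$ and $x_j-x_i\to s$. Then the depth-$k$ neighborhoods of $i$ and $j$, measured from $x_i$, converge to independent rate-$\rho$ Poisson trees on $\mathbb R$. These are rooted at $0$ and $s$, and are labelled and pruned in the same way.*

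*Proof.* (i) Let $t$ be a time in $W$. The window holds $N=\Theta(B)\to\infty$ vertices, at spacings $(1+o(1))m/(2t)$. Define an ideal graph, independent of $\psi$, in which each edge goes to each earlier window vertex with probability $1/(2t)$, and otherwise leaves the window. Breadth-first exploration of this graph meets independent asymptotically Poisson sets of neighbors of rate $\rho$. It revisits a vertex with probability $o(1)$. So the claim holds for the ideal graph.

With high probability the $\psi_l$ in the window sum to at most $1/2$, since the sum has mean $O(1/m)$. On this event, couple each true edge to its ideal version as follows. Keep an ideal edge $j\to i$ with probability $\min(1,2tQ_{ji})$, and otherwise send it outside. Redirect an ideal outside edge of $j$ to $i$ with probability $(Q_{ji}-1/(2t))_+$, divided by the ideal probability of leaving the window.

By (3), $\mathbb E|2tQ_{ji}-1|=o(1)$ uniformly in the window. Given the ideal graph, the expected number of altered edges at a vertex of ideal degree $d$ is therefore $o(d+mN/t)=o(d+1)$. The explored neighborhoods have tight size, so they are unaltered with high probability.

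(ii) Apply (i) to $W=[x_i-D,x_i+D]$. The pruned limit trees are finite. With probability tending to one as $D\to\infty$, they lie in $W$, have at most $\sqrt D$ vertices, and have all labels within $D/4$ of $x_i$.

Condition on the ideal graph and the labels in $W$. On the event used in (i), the expected number of edges between a window vertex and an outside vertex $l$ is at most $C_\delta m/\sqrt{nl}$, by (3). So the expected number of edges from explored vertices to outside vertices with labels within $D/2$ of $x_i$ is at most

$$C_\delta\sqrt D\sum_{l:\,x_l\notin W}\frac m{\sqrt{nl}}\Pr[|Y_l-x_i|\le D/2].$$

The terms with $l\ge\delta n/2$ form a Gaussian tail sum, whose contribution vanishes as $D\to\infty$. The other terms contribute $O(me^{-c\mu m^2})$ for fixed $D$. □

## 2 The Order of the Risk

**Lemma 2.1.** *Let $m\le n$, and take maxima over orders $\sigma$ compatible with the first $\lceil m/2\rceil$ edges of every vertex. For $a\ge0$ and $r\ge1$,*

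$$\mathbb E\max_\sigma\#\{i<j:\ j-i>aB,\ \sigma(i)>\sigma(j)\}\le CnBe^{-c\sqrt a},\tag{4}$$

$$\mathbb E\max_\sigma\sum_i|\sigma(i)-i|^r\le C_rnB^r.\tag{5}$$

*Proof.* Suppose all of $S$ precedes all of $S'$. Each choice made by a vertex of $S'$ hits $S$ with conditional probability at least $|S|/(2n)$. So the probability that no retained edge joins the two sets is at most $e^{-|S||S'|/(4B)}$.

Let $A$ exceed a large absolute constant, with $A^2B<n$. Put $w=\lceil AB\rceil$, and cut $[n]$ into intervals $I_1,I_2,\dots$ with sizes between $w$ and $2w$. For adjacent intervals $I,I'$, in either order, define

$$\Delta(I,I')=\max\big(|S|-\tfrac12|I'\setminus S'|\big)\ge0.$$

The maximum is over $S\subseteq I$ and $S'\subseteq I'$ with $|S'|\ge w/4$ and no retained edge between them. Summing over $S$ and $S'$ gives $\mathbb Ee^{A\Delta/32}\le(1+e^{-A/64})^{4w}$. Hence $\mathbb E\Delta\le Cwe^{-A/64}$.

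Consider $I_s$ and $I_t$ with $t-s\ge2\ell$. Let $y$ be a median of $\sigma$ on $I_{s+\ell}$, and put $S_b=\{i\in I_b:\sigma(i)>y\}$. Compatibility forbids edges between $S_b$ and $I_{b+1}\setminus S_{b+1}$. Therefore

$$|S_b|\le\tfrac12|S_{b+1}|+\Delta(I_b,I_{b+1})\quad\text{whenever }|I_{b+1}\setminus S_{b+1}|\ge w/4.$$

If all these $\Delta$ are at most $w/4$, the side condition persists as we iterate down from $b=s+\ell-1$. If one exceeds $w/4$, use $|S_s|\le2w$. In both cases $|S_s|\le2^{-\ell}w+8\sum\Delta$. Symmetrically, such a bound holds for $I_t\setminus S_t$.

Every inverted pair in $I_s\times I_t$ meets one of these two sets. So the maximal number of such pairs has mean at most $Cw^2(2^{-\ell}+(t-s)e^{-A/64})$.

Pairs at distance in $(A^2B,2A^2B]$ involve $O(An/w)$ pairs of intervals, each with $t-s=\Theta(A)$. They contribute at most $CnBe^{-cA}$. Sum over dyadic distances, and count the $O(nB)$ pairs at distance $O(B)$ trivially. This proves (4).

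A vertex displaced by $d$ lies in at least $d$ inversions. Thus $d^r\le C_r\sum_j|i-j|^{r-1}$, summed over its partners in these inversions. Now (4) gives (5). □

**Proof of Theorem 1(a).** The upper bound is (4) with $a=0$.

For the lower bound take $n/2\le i<j\le n$ with $d=j-i\le\lceil B/8\rceil$. There are at least $cnB$ such pairs. Consider the event that no vertex of $(i,j]$ chooses $i$, and $j$ chooses no vertex of $[i,j)$.

Until this event fails, a choice made by a vertex of $(i,j)$ violates it with probability at most $1/n$. A choice made by $j$ does so with probability at most $2d/n\le1/2$. The event therefore has probability at least $e^{-6md/n}\ge e^{-7}$.

Exchanging the arrival times of the two vertices preserves the event, the observation $H$, and the probability (2). On this event every estimator misorders the pair with probability $1/2$. □

## 3 A Sum Rule on Poisson Trees

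For densities $\lambda,\lambda'$, take independent $X\sim\lambda$ and $X'\sim\lambda'$. Let $Z=X-X'$ have distribution function $F$ and density $f$. Define

$$\Psi(\lambda,\lambda')=\mathbb E\Big[(X-\mathbb EX)\log\frac{F(Z)}{1-F(Z)}\Big].$$

The logarithm has the standard logistic law, and $h'(p)=-\log\frac p{1-p}$. When the variances are finite, integration by parts gives

$$\Psi(\lambda,\lambda')+\Psi(\lambda',\lambda)=\mathbb E\Big[Z\log\frac{F(Z)}{1-F(Z)}\Big]=\int_{\mathbb R}h(F(s))\,ds.\tag{6}$$

For a random density $\lambda$ with an independent copy $\lambda'$, put

$$\Phi(\lambda)=\tfrac12\mathbb E\int h(F)=\mathbb E\Psi(\lambda,\lambda').$$

We use standard facts about log-concave densities. Products, convolutions and tail functions preserve log-concavity. The standard deviation is at most $C$ times the mean absolute deviation. A density proportional to $e^{-\mu z^2/2}$ times a log-concave function has variance at most $1/\mu$ (the Brascamp–Lieb inequality).

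**Lemma 3.1.** *If $Z$ has a log-concave density, then $\mathbb E|Z-\mathbb EZ|\le\frac12\int h(F)$.*

*Proof.* Assume $\mathbb EZ=0$. Put $\zeta=F^{-1}$ and $\Lambda(u)=-\int_0^u\zeta$. Then

$$D(u):=\frac{\Lambda(u)}{u(1-u)}=\int_0^1\!\!\int_0^{1-t}\zeta'(ut+y)\,dy\,dt,\qquad \int h(F)=\int_0^1D(u)\,du.$$

The function $1/\zeta'=f\circ\zeta$ is concave. So $1/D$ is concave, being a multiple of a harmonic mean of positive concave functions.

The maximum of $\Lambda$ is $\Lambda_0=\mathbb E|Z|/2$, attained at $u_0=F(0)$. The tangent to $1/D$ at $u_0$ gives $1/D(u)\le(u_0^2+(1-2u_0)u)/\Lambda_0$. Thus

$$\int_0^1D\ \ge\ \Lambda_0\,\frac{2\log((1-u_0)/u_0)}{1-2u_0}\ \ge\ 4\Lambda_0.\qquad\square$$

### 3.1 Trees with Gaussian side information

Fix $\rho,\mu>0$. Take a rate-$\rho$ Poisson tree on $\mathbb R$, rooted at $0$, and call its points *labels* $Y_v$. Give vertex $v$ the hidden position $X_v=Y_v+N(0,1/\mu)$, independently. Seen from the root position $X_o$, this is a Poisson tree of positions with independent Gaussian label errors, as in Lemma 1.2(ii).

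The data are the labels and the sign of $X_u-X_v$ on each edge. We consider three conditional laws of $X_o$:

- $\lambda^{\rm f}_k$, given the data down to depth $k$;
- $\lambda^{\rm w}_k$, given these data and the positions at depth $k$;
- $\hat\lambda_k$, given the data down to depth $k$ after pruning edges whose labels differ by more than $k$.

The signs at a vertex differ from the signs of the label differences at only finitely many children. They thus form a discrete observation, and Bayes' rule gives recursion (1) with $w_v(z)=e^{-\mu(z-Y_v)^2/2}$. The depth-$k$ laws are $\delta_{X_v}$ for $\lambda^{\rm w}_k$, and $N(Y_v,1/\mu)$ in the other two cases. For $k\ge1$, all three root laws are log-concave with variance at most $1/\mu$.

**Lemma 3.2** (Sum rule). *Let $k\ge2$, and let $\lambda_k$ be $\lambda_k^{\rm f}$ or $\lambda_k^{\rm w}$. With $\lambda'_{k-1}$ an independent copy of $\lambda_{k-1}$,*

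$$\mu\,\mathbb E\operatorname{Var}\lambda_k+\rho\,\mathbb E\Psi(\lambda_k,\lambda'_{k-1})=1.\tag{7}$$

*Consequently $\lim_k\Phi(\hat\lambda_k)\le1/\rho$. For $\rho=1$, we also have $\lim_k\Phi(\lambda_k^{\rm w})\ge1/(1+C\sqrt\mu)$.*

*Proof.* The product of the children's factors in (1) is the probability that each child lies on its prescribed side of $z$. The children's positions are locally finite and have conditional densities. So this product is continuous in $z$, and $\lambda_k$ is a continuous log-concave density on $\mathbb R$.

With $V=-\log\lambda_k$, integration by parts gives $\operatorname{Cov}_{\lambda_k}(X,V'(X))=1$. Now $V$ is a sum of convex functions: a quadratic term and one term for each child. Each contributes a nonnegative covariance, so we may sum and take expectations term by term. The quadratic term contributes $\mu\operatorname{Var}\lambda_k$.

For the children, use Mecke's formula. It says that the expected sum over a Poisson process is the integral, against its intensity, of the expected contribution of one added point. Add a child with label $s$. Its message is $\lambda'(\cdot-s)$ with $\lambda'\sim\lambda_{k-1}$, and the root posterior without it is an independent $\lambda\sim\lambda_k$. Translate so that $\lambda$ has mean zero, and put $A(s)=\mathbb E[X\mathbf 1\{Z<s\}]$.

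Given $\lambda$ and $\lambda'$, the new child lies to the right with probability $F(s)$. In that case its factor is $g(z)=\Pr[X'>z-s]$, the new posterior is $\lambda g/F(s)$, and the new mean is $A(s)/F(s)$. Its covariance term, multiplied by the probability $F(s)$, equals

$$\int\Big(z-\frac{A(s)}{F(s)}\Big)\lambda(z)\lambda'(z-s)\,dz=A'(s)-\frac{A(s)f(s)}{F(s)}.$$

Integrate over $s$. The first term integrates to $\mathbb EX=0$. By Fubini's theorem, the second gives

$$-\mathbb E\Big[X\int_Z^\infty\frac{f(s)}{F(s)}\,ds\Big]=\mathbb E[X\log F(Z)].$$

By reflection, a child on the left contributes $-\mathbb E[X\log(1-F(Z))]$. The total is $\Psi(\lambda,\lambda')$, which proves (7).

The laws $\lambda_k^{\rm f}$ and $\hat\lambda_k$ are martingales with the same limiting information. The laws $\lambda_k^{\rm w}$ form a reverse martingale, since also revealing all deeper data and positions does not change them. So all three converge weakly almost surely. The limits have densities, because $X_o$ has a conditional density even given all data and all other positions.

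Along these sequences $F$ converges uniformly. The integrand defining $\Psi$ is bounded in $L^{3/2}$, as the variances are at most $1/\mu$. Hence $\mathbb E\Psi(\lambda_k,\lambda'_{k-1})$ and $\Phi(\lambda_k)$ have the same limit. In the free case this is also the limit of $\Phi(\hat\lambda_k)$, and (7) bounds it by $1/\rho$.

For the last claim, Lemma 3.1 gives

$$\mu\operatorname{Var}\lambda_k\le\sqrt{\mu\operatorname{Var}\lambda_k}\le\sqrt{\mu\operatorname{Var}Z}\le C\sqrt\mu\int h(F).$$

Take expectations, insert this in (7), and let $k\to\infty$. □

### 3.2 Trees on a long interval

**Lemma 3.3.** *The limit $\Phi_k=\lim_{L\to\infty}\Phi_{k,L}$ exists, and*

$$\liminf_{k\to\infty}\Phi_k\ge1,\qquad\limsup_{L\to\infty}K_{k,L}\le\tfrac12\Phi_k,\qquad\liminf_{L\to\infty}K_{1,L}\ge\tfrac38.$$

*Proof.* Take a rate-one Poisson tree on $\mathbb R$, cut at depth $k$. From each vertex $v$, repeatedly step to the nearest child on the right until depth $k$ is reached. Do the same on the left. The two endpoints bound an interval $I_v$, whose length has a Gamma law.

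By induction, (1) gives a law supported in $I_v$. This holds for $w\equiv1$ and for Gaussian weights. It also holds for the indicator of an interval, when vertices outside that interval are deleted. A child's factor is identically one on $I_v$ unless its own interval meets $I_v$, and only finitely many do. So a single almost surely finite subtree determines the root law in all these versions.

Let $\nu_k$ be the root law for $w\equiv1$. The interval version equals $\nu_k$ once both walls are far enough from the root. Also, $h(\chi(\nu,\nu'))$ vanishes when the two supports are disjoint. Dominated convergence gives $\Phi_{k,L}\to\Phi(\nu_k)=:\Phi_k$. In the same way, $\Phi(\lambda^{\rm w}_k)\to\Phi_k$ as $\mu\downarrow0$, for $\rho=1$.

Next, $\Phi(\lambda_k^{\rm w})$ is nonincreasing in $\mu$. Indeed, splitting each Gaussian noise into two independent parts and revealing one produces, up to translation, the model with a larger $\mu$. By concavity of $h$, revealing information lowers $\mathbb Eh(F(s))$. So $\Phi_k\ge\Phi(\lambda_k^{\rm w})$ for every $\mu$, and Lemma 3.2 gives the first inequality.

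For the second, let $U$ order the densities by their means. With $Z$ formed from two copies of $\nu_k$, dominated convergence and Lemma 3.1 give

$$\limsup_LK_{k,L}\le\mathbb E\int_{\mathbb EZ}^\infty(1-F(s))\,ds=\tfrac12\mathbb E|Z-\mathbb EZ|\le\tfrac12\Phi_k.$$

Here $\mathbb EZ$ denotes the mean given the two densities.

Finally, $K_{1,L}\ge\frac L2\mathbb E\min(\chi,1-\chi)$, and this converges to $\frac12\mathbb E\int\min(F,1-F)$. The law $\nu_1$ is uniform on an interval whose length has density $\ell e^{-\ell}$. Thus $Z$ is symmetric about its mean, and the integral equals the mean absolute deviation of $Z$. Averaged over $\ell$, a centered sample from $\nu_1$ has density $e^{-2|z|}$. Two independent such samples differ by $3/4$ on average, giving $3/8$. □

## 4 The Sharp Constant

Throughout this section, $m\to\infty$ and $m=o(n)$.

### 4.1 Revealing a boundary

**Proposition 4.1.** *Fix $k$ and $L$. For each unordered pair $\{u,v\}$ there is a σ-field $\mathcal G_{uv}$, containing the information in $H$, such that $\tilde p_{uv}=\Pr[T_u<T_v\mid\mathcal G_{uv}]$ satisfies*

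$$\tilde{\mathcal E}:=\mathbb E\sum_{\{u,v\}}h(\tilde p_{uv})=(\Phi_{k,L}+o(1))nB,$$

$$\tilde R:=\mathbb E\min_\sigma\sum_{\sigma(u)<\sigma(v)}\tilde p_{vu}=(K_{k,L}+o(1))nB.$$

*Proof.* Divide the position axis into blocks of length $L$, and reveal the block of every vertex. Pairs in different blocks are then resolved, so both quantities are sums over blocks.

For $u,v$ in one block, let $\mathcal U$ be the set of vertices at distance less than $k$ from $\{u,v\}$ in the graph induced on that block. Reveal also the relative order of all vertices outside $\mathcal U$. This defines $\mathcal G_{uv}$. Conditionally on it, the ranks of $\mathcal U$ within the block are uniform among distinct ranks that satisfy the edge constraints. The rank of every other vertex is known to within $|\mathcal U|$.

Consider a block whose times lie in $[\delta n,(1-\delta)n]$. Its size $N$ tends to infinity. Let $\nu_v$ be the output of (1) on the depth-$k$ neighborhood of $v$ in the block, using true positions shifted to $[0,L]$. If that neighborhood is not a tree, let $\nu_v$ be uniform.

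Choose $u,v$ uniformly from the block. By Lemma 1.2(i), their neighborhoods converge to two independent finite trees. The rescaled ranks of $\mathcal U$ then converge to the uniform law on the polytope cut out by the edges, the walls and the depth-$k$ positions. This polytope almost surely has positive volume and is a product over the two trees. Integrating from the leaves gives (1). Hence

$$\mathbb E|\tilde p_{vu}-\chi(\nu_u,\nu_v)|\to0,\qquad(\nu_u,\nu_v)\Rightarrow M_{k,L}\otimes M_{k,L},$$

with densities viewed in $L^1[0,L]$. The second limit implies that the empirical law $M_N$ of the $\nu_v$ converges in probability to $M_{k,L}$.

The function $\chi$ is 1-Lipschitz in each argument. Gluing couplings shows that $J$ is 2-Lipschitz in Wasserstein distance. Furthermore,

$$\Big|N^2J(M_N)-\min_\sigma\sum_{\sigma(u)<\sigma(v)}\chi(\nu_u,\nu_v)\Big|\le N.$$

For one direction, let $U$ be uniform on the $\sigma(v)$-th of $N$ equal subintervals. For the other, draw an independent $U_v$ for each vertex from its conditional law, and sort.

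So the block contributes $(K_{k,L}+o(1))N^2/L$ to $\tilde R$ and $(\Phi_{k,L}+o(1))N^2/L$ to $\tilde{\mathcal E}$. The errors are uniform over these blocks, since the argument applies to any sequence of them.

A block at time $t$ has $N\sim2tL/m$, and $\sum_{t\le n}2t/m\sim nB$. The remaining blocks contribute $O(\delta LnB)$. Let $\delta\downarrow0$. □

### 4.2 An upper bound on the pairwise entropy

**Proposition 4.2.** $\limsup\mathcal E/(nB)\le1$.

*Proof.* Fix a large $a$, together with $\rho\in(1/2,1)$, $\mu>0$ and $k$. Let $\xi_{v,r}$ be the name of the $r$-th target of $v$. Let $\mathcal F$ be generated by the $\xi_{v,r}$ with $r\le\lceil\rho m\rceil$. Choose an $\mathcal F$-measurable order $\sigma$ compatible with these edges. Define

$$\mathcal C_a=\{(i,j):\ n/a^2\le i<j\le n-n/a^2,\ j-i\le aB\},$$

$$\mathcal N=\{(u,v):(\sigma(u),\sigma(v))\in\mathcal C_a\}.$$

Then $\mathcal N$ is $\mathcal F$-measurable and $|\mathcal N|\le anB$.

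*Step 1: restriction to nearby pairs.* A posterior sample is a compatible order. So (4) bounds the expected total posterior probability of the wrong orientation, over pairs with $j-i>\ell B$, by $CnBe^{-c\sqrt\ell}$.

Use $h(p)\le2\sqrt{1-p}$ and Cauchy–Schwarz on each range $\ell B<j-i\le(\ell+1)B$. Pairs with $j-i>aB/2$ then contribute at most $CnBe^{-c\sqrt a}$ to $\mathcal E$. There are at most $CnB/a$ other pairs of times outside $\mathcal C_{a/2}$.

By (5), on average at most $Cn/a^2$ vertices are displaced by more than $aB/4$. Thus on average at most $CnB/a$ pairs have times in $\mathcal C_{a/2}$ and are absent from $\mathcal N$ in both orientations. The same bound holds for pairs of $\mathcal N$ whose sorted times are outside $\mathcal C_{2a}$. In particular,

$$\mathcal E\le\mathbb E\sum_{\mathcal N}h(p_{uv})+CnB/a.\tag{8}$$

*Step 2: weak side information barely helps.* Give the vertices the labels $Y$ of Lemma 1.2(ii), with $\delta=1/(4a^2)$. The mean $\bar x_t$ of the label at time $t$ is a $4a^2/B$-Lipschitz function of $t$. Comparing with Gaussian labels centered at $\bar x_{\sigma(v)}$, and using (5), we get

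$$I(T;Y\mid\mathcal F)\le\frac\mu2\,\mathbb E\sum_v(\bar x_{T_v}-\bar x_{\sigma(v)})^2\le C_a\mu n.$$

Reveal the remaining $\xi_{v,r}$ in rounds of increasing $r$, and by name within each round. They are independent of $Y$ given $T$ and $\mathcal F$. By data processing and the chain rule, some round $r$ satisfies

$$\sum_vI(\xi_{v,r};Y\mid\mathcal F_v)\le C_{a,\rho}\,\mu B,$$

where $\mathcal F_v\supseteq\mathcal F$ is the information just before $\xi_{v,r}$ is revealed.

Let $q_{uv}=\Pr[\xi_{v,r}=u\mid\mathcal F_v]$ and $s_{uv}=\Pr[T_u<T_v\mid\mathcal F_v]$. Define $q'_{uv}$ and $s'_{uv}$ by conditioning also on $Y$. Relative entropy dominates squared Hellinger distance, so

$$\mathbb E\sum_{u,v}\big(\sqrt{q_{uv}}-\sqrt{q'_{uv}}\big)^2\le C_{a,\rho}\,\mu B.\tag{9}$$

By Lemma 1.1, $q_{uv}$ and $q'_{uv}$ are conditional expectations of $Q_{T_vT_u}$ for $u\neq v$. We claim that

$$\mathbb E\sum_{\mathcal N}\big|2\sigma(u)Q_{T_vT_u}-\mathbf 1\{T_u<T_v\}\big|=o(nB).\tag{10}$$

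Terms with $T_u>T_v$ vanish. Suppose both vertices are displaced by at most $m^{1/4}B$. Then their times satisfy $i\ge n/(2a^2)$ and $j-i\le3m^{1/4}B$, and $\sigma(u)=i(1+O_a(m^{-3/4}))$. Summing (3) over all such pairs of times gives $O_a(nB\,m^{1/4}m^{-1/2})=o(nB)$.

By (5) with exponent 12, the expected number of other pairs in $\mathcal N$ is $O_a(n^2m^{-4})$. By (3), $\mathbb E\sum_{i<j}(nQ_{ji})^{3/2}\le Cn^2$. Hölder's inequality bounds their contribution by $O_a(n^2m^{-4/3})=o(nB)$. This proves (10).

Taking conditional expectations in (10) shows that $\mathbb E\sum_{\mathcal N}|2\sigma(u)q_{uv}-s_{uv}|=o(nB)$, and likewise with primes. With (9), this gives

$$\mathbb E\sum_{\mathcal N}\big(\sqrt{s_{uv}}-\sqrt{s'_{uv}}\big)^2\le(C_{a,\rho}\,\mu+o(1))nB.$$

The function $y\mapsto h(y^2)$ is $\frac12$-Hölder on $[0,1]$. Also, $p_{uv}$ is the posterior given all the $\xi$, which is more information than $\mathcal F_v$. Therefore

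$$\mathbb E\sum_{\mathcal N}h(p_{uv})\le\mathbb E\sum_{\mathcal N}h(s_{uv})\le\mathbb E\sum_{\mathcal N}h(s'_{uv})+(C_{a,\rho}\,\mu^{1/4}+o(1))nB.\tag{11}$$

*Step 3: a local predictor.* Keep the edges known to $\mathcal F$ whose endpoint labels differ by at most $k$. On the depth-$k$ neighborhood of $v$, run the recursion defining $\hat\lambda_k$, and call the output $\hat\lambda_v$. Use $N(Y_v,1/\mu)$ if the neighborhood is not a tree. Predict the event $T_u<T_v$ with probability

$$a^{-2}+(1-2a^{-2})\,\chi(\hat\lambda_v,\hat\lambda_u).$$

This predictor uses only $\mathcal F$ and $Y$. Its expected logarithmic loss over $\mathcal N$ therefore bounds $\mathbb E\sum_{\mathcal N}h(s'_{uv})$ from above. Each loss is at most $2\log a$. By Step 1, we may sum instead over all pairs with times in $\mathcal C_{2a}$, at a cost of at most $CnB(\log a)/a$.

Take $(i,j)\in\mathcal C_{2a}$ with $x_j-x_i\to s$. By Lemma 1.2(ii), the expected loss converges to a continuous function of $s$ that is at most

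$$\mathbb E[-\log F(s+Z)]+4a^{-2}.$$

Here $F$ is formed from two independent copies of $\hat\lambda_k$, and $Z=X_o-X_o'$ is the difference of the true root positions in the two labelled trees. Since $\hat\lambda_k$ is a posterior, $Z$ has conditional distribution function $F$. Fubini's theorem and symmetry of the copies give

$$\int_0^\infty\mathbb E[-\log F(s+Z)]\,ds=\mathbb E\int_{\mathbb R}-F\log F=\Phi(\hat\lambda_k).$$

Positions near time $i$ have spacing $(1+o(1))m/(2i)$, and $\sum_i2i/m\sim nB$. Summing over $\mathcal C_{2a}$ and using (8) and (11), we obtain

$$\limsup\frac{\mathcal E}{nB}\le\Phi(\hat\lambda_k)+C_{a,\rho}\,\mu^{1/4}+\frac{C\log a}a.$$

Let $k\to\infty$ and apply Lemma 3.2. Then let $\mu\downarrow0$, $\rho\uparrow1$ and $a\to\infty$, in that order. □

### 4.3 Proof of Theorem 1(b)

Conditioning lowers entropy, so $\tilde{\mathcal E}\le\mathcal E$. Propositions 4.1 and 4.2 give

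$$\Phi_{k,L}\le\liminf\frac{\mathcal E}{nB}\le\limsup\frac{\mathcal E}{nB}\le1.$$

By Lemma 3.3, $\Phi_k\to1$. Hence $\sup\Phi_{k,L}=1$ and $\mathcal E\sim nB$.

An order computed from $H$ is measurable with respect to every $\mathcal G_{uv}$. Its risk is thus $\mathbb E\sum_{\sigma(u)<\sigma(v)}\tilde p_{vu}$, and so $R_*\ge\tilde R$. In the other direction,

$$R_*=\mathbb E\min_\sigma\sum_{\sigma(u)<\sigma(v)}p_{vu}\le\tilde R+\mathbb E\sum_{\{u,v\}}|p_{uv}-\tilde p_{uv}|.$$

Orient each pair, using $H$ only, so that $p_{uv}\le1/2$. Then $\mathbb E\sum\tilde p_{uv}=\mathbb E\sum p_{uv}\le R_*$. The expected relative entropies of $\mathrm{Ber}(\tilde p_{uv})$ with respect to $\mathrm{Ber}(p_{uv})$ sum to $\mathcal E-\tilde{\mathcal E}$. Therefore

$$\mathbb E\sum\big(\sqrt{p_{uv}}-\sqrt{\tilde p_{uv}}\big)^2\le\mathcal E-\tilde{\mathcal E},$$

and Cauchy–Schwarz yields

$$R_*\le\tilde R+2\sqrt{R_*(\mathcal E-\tilde{\mathcal E})}.$$

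A posterior sample has risk $\mathbb E\sum2p_{uv}(1-p_{uv})\le\mathcal E$, so $R_*\le(1+o(1))nB$. We conclude that

$$K_{k,L}\le\liminf\frac{R_*}{nB}\le\limsup\frac{R_*}{nB}\le K_{k,L}+2\sqrt{1-\Phi_{k,L}}.$$

Since $\sup\Phi_{k,L}=1$, the ratio converges to $\sup K_{k,L}=\kappa$, with the stated error bound.

Finally, Lemma 3.3 gives $\kappa\ge3/8$ and $\kappa\le\frac12\Phi_k+2\sqrt{1-\Phi_k}$. Letting $k\to\infty$ gives $\kappa\le1/2$. □

## 5 The Threshold for Exact Recovery

**Proof of Theorem 1(c).** Let $e(H)$ be the number of compatible orders. The posterior is uniform, so $P_*=\mathbb E[1/e(H)]$.

For $2\le t<n$, let $A_t$ be the event that $t+1$ does not choose $t$. Vertex $t$ has degree exactly $m$ when $t+1$ arrives. So these events are independent, with

$$q_t:=\Pr[A_t]=\prod_{r=0}^{m-1}\Big(1-\frac m{2mt+r}\Big),\qquad\Big(1-\frac1{2t}\Big)^m\le q_t\le\Big(1-\frac1{2t+1}\Big)^m.$$

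Let $N$ be the number of these events that occur.

Suppose first that $\gamma$ is finite. The times $t\le n/2$ contribute $o(1)$ to the sum of either bound on $q_t$. For $t>n/2$, both bounds are $(1+o(1))e^{-m/(2t)}$. Expanding at $t=n$ gives

$$\sum_tq_t\sim\frac{2n^2}m\,e^{-m/(2n)}\to e^{-\gamma},\qquad\max_tq_t\to0.$$

Consider the event that, for some $t$, one of the following holds:

- $t+1$ chooses neither $t$ nor $t-1$;
- neither $t+1$ nor $t+2$ chooses $t$;
- $A_t$ occurs together with $A_{t+1}$ or $A_{t+2}$.

Each choice hits a given earlier set $S$ with conditional probability at least $|S|/(2n)$. So this event has probability at most $4ne^{-m/n}=o(1)$.

Outside it, any two vertices at time distance 2 or 3 are joined by a directed path. The same then holds at every distance of at least 2. The only incomparable pairs are $N$ disjoint consecutive pairs, so $e(H)=2^N$. Thus

$$P_*=\prod_t(1-q_t/2)+o(1)\to\exp(-e^{-\gamma}/2).$$

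Both bounds on $q_t$ decrease in $m$. Comparison with the finite case shows that $\sum q_t\to0$ when $\gamma=\infty$, and $\sum q_t\to\infty$ when $\gamma=-\infty$. In the first case, $N=0$ with high probability, and then $e(H)=1$. In the second, $N\to\infty$ in probability. Each event $A_t$ permits a different adjacent transposition, so $e(H)\ge N+1$ and $P_*\to0$. □
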